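# Lower Bounds for Batch Updating of a Posterior Tree Distribution over a Meta-Tree

Claude

*Autonomous unpublished manuscript*

**Summary.** Previously, Nakahara and Matsushima gave a batch method for updating the posterior distribution over a meta-tree. For a binary tree of depth $D$ and batch size $b\le 2^D$, it costs $O(1+D-\log_2 b)$ per data point. In this paper, we prove unconditional lower bounds for this problem. In the cell-probe model, the method is optimal for normal leaves throughout the range of batch sizes, and for Bernoulli leaves when $b\le 2^{(1-c)D}$ with any fixed $c>0$. For exact calculation with normal leaves, we also determine the minimum number of exponentials, for any explanatory variables and any division into batches.

## 1. Introduction

In Bayesian approaches to decision trees, a prediction is averaged over a set of pruned subtrees, called a meta-tree [1], [2]. Although this set is huge, one observation can be processed along a single path. The same recursion appears in source coding, density estimation, and online regression [3]–[6]. Nakahara and Matsushima [1] reduced its cost by processing a batch at once, so that a node shared by several paths is visited only once. These studies give upper bounds. To our knowledge, no lower bound has excluded a much faster method that represents the posterior in a different way.

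The closest lower bounds are those of Pătraşcu and Demaine [7] for dynamic partial sums. They do not settle our problem, because an algorithm has to report only the averaged prediction, which is nonlinear in the data and may hide most nodes. Moreover, for Bernoulli leaves, partial sums are too easy. The counts at any node can be maintained and queried in $O(D/\log D)$ time with $\Theta(D)$-bit words [7], [10], whereas we will show that prediction needs $\Omega(D)$.

Thus, we prove two lower bounds for the posterior calculation itself. Theorem 1 bounds the memory accesses of any randomized algorithm with finite precision. It holds for any fixed splitting probability and leaf prior, and it covers the Bernoulli–beta model used in the experiments of [1]. Theorem 2 gives the exact number of exponentials needed on each instance. It shows that the gap between sequential and batch updating can be a factor of $n/2$ for $n$ data points.

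## 2. Preliminaries

First, we recall the model of [1]. Let $T_{\max}$ be the perfect $M$-ary tree of depth $D$ with root $s_\lambda$. Each inner node tests a fixed feature, so an explanatory variable $\boldsymbol x$ determines a path $s_0=s_\lambda,s_1,\dots,s_D$. Let $\mathrm{Ch}(s)$ denote the children of $s$. A pruned subtree $T$ with inner nodes $\mathcal I(T)$ and leaves $\mathcal L(T)$ has prior probability
$$p(T)=\prod_{s\in\mathcal I(T)}g_s\prod_{s\in\mathcal L(T)}(1-g_s).\tag{1}$$
Here, $0<g_s<1$ on $\mathcal I(T_{\max})$ and $g_s=0$ on $\mathcal L(T_{\max})$. The leaves of $T$ have independent parameters with a common prior $p(\theta)$. The objective variable $y$ is generated with the parameter of the leaf of $T$ on the path of $\boldsymbol x$. We consider two models.

- **Bernoulli model:** $y\sim\mathrm{Bern}(\theta)$ and $\theta\sim\mathrm{Beta}(\alpha,\alpha')$.
- **Normal model:** $y\sim\mathcal N(\theta,1/4)$ and $\theta\sim\mathcal N(1/2,1/(4\kappa))$. Any known variance and any normal prior reduce to this form by an affine change of $y$.

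For the data observed so far, let $\nu_s$ be the number of points passing through $s$, and let $Y_s$ be the sum of $y_i-1/2$ over these points. Let $\mu_s$ be the posterior mean of $\theta$ given these points. Let $m_s$ be their marginal likelihood divided by their likelihood at $\theta=1/2$. This division rescales the likelihoods of all trees equally, so it does not affect the posterior. In the two models, respectively,
$$m_s=2^{\nu_s}\frac{\mathrm B(\alpha+\nu_s/2+Y_s,\ \alpha'+\nu_s/2-Y_s)}{\mathrm B(\alpha,\alpha')},\qquad m_s=\sqrt{\frac{\kappa}{\nu_s+\kappa}}\exp\frac{2Y_s^2}{\nu_s+\kappa}.\tag{2}$$

## 3. Previous studies [1]: batch updating

**Proposition 1** ([1, Theorem 1]). *Put $q_s=m_s$ for $s\in\mathcal L(T_{\max})$, and otherwise put*
$$q_s=(1-g_s)m_s+g_s\prod_{s'\in\mathrm{Ch}(s)}q_{s'}.\tag{3}$$
*The posterior distribution of $T$ is (1) with $g_s$ replaced by $\gamma_s=1-(1-g_s)m_s/q_s$.*

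The number $q_s$ is the rescaled marginal likelihood of the tree model rooted at $s$. Put $\rho_s=q_s/m_s$. For an inner node, define the Bayes factor $\beta_s=m_s^{-1}\prod_{s'\in\mathrm{Ch}(s)}m_{s'}$. Then,
$$\rho_s=1-g_s+g_s\beta_s\prod_{s'\in\mathrm{Ch}(s)}\rho_{s'},\qquad \gamma_s=\frac{g_s\beta_s}{\rho_s}\prod_{s'\in\mathrm{Ch}(s)}\rho_{s'}.\tag{4}$$
The posterior predictive mean of $y$ at $\boldsymbol x$ is $P_0(\boldsymbol x)$, where
$$P_D=\mu_{s_D},\qquad P_d=(1-\gamma_{s_d})\mu_{s_d}+\gamma_{s_d}P_{d+1}.\tag{5}$$
We call it the prediction. In the Bernoulli model, it is the predictive probability of $y=1$.

When a batch arrives, only the nodes on its paths have to be updated [1, Corollary 1]. The predictions for the batch can be calculated from the root downward over the same nodes. For $M=2$ and batch size $b\le2^D$, the number of these nodes is $O(b(1+D-\log_2b))$. Further, the recursion can stop where all the explanatory variables coincide, so the depth need not be fixed [1, Corollary 2].

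## 4. Main results: lower bounds

### 4.1 Number of memory accesses

In this subsection, $M=2$ and $g_s=g$ at every inner node. The nodes of depth $d-1$ test the $d$th element of $\boldsymbol x\in\{-1,+1\}^D$. We identify a node with its string of signs. The batch size $b$ is a power of two, and we put
$$N=2^D,\qquad H=D-\log_2b.$$
The total sample size $n$ is a multiple of $2N$. In the normal model, we restrict each $y_i$ to $[-1,2]$, with at most $\log_2n$ binary digits after the point.

An algorithm receives the batches one by one. For each $\boldsymbol x_i$ in the current batch, it must output the prediction given the earlier batches, with error at most $n^{-2}$. It may be randomized. For every input, all its outputs must be correct with probability at least $2/3$.

We use the cell-probe model [7]. The memory consists of $w$-bit cells with $w$-bit addresses, and a probe is a read or write of one cell. Calculation is free. The algorithm has unlimited workspace during a batch, but only the memory is kept between batches. Lower bounds in this model also apply to the running time of a word RAM.

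**Theorem 1.** *There are constants $C$ and $H_0$ with the following property. If $n\ge N^C$ and $H\ge H_0$, then every algorithm has an input on which its expected total number of probes is*
$$\Omega\!\left(\frac{nH\log n}{w}\right)\ \text{in the normal model},\qquad \Omega\!\left(\frac{nH^2}{w}\right)\ \text{in the Bernoulli model}.$$
*All constants depend only on $g$ and $p(\theta)$.*

The last step of the proof is the information transfer method of [7], with the bit-reversal order used in [8]. Recovering inputs from outputs through a linear system also appears in [9]. Our task is to construct data for which the posterior prediction permits such a recovery at every depth simultaneously.

*Proof:* Put
$$t_0=\frac n{2N},\qquad \eta=\sqrt{\frac{\ln t_0}{t_0}},\qquad \varepsilon=\left(\frac{g(1-g)^3}{16}\right)^D.$$
Since $1/\varepsilon$ is a fixed power of $N$, we can choose $C$ so that
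$$N^4\eta/\varepsilon^2=o(1).\tag{6}$$
Here and below, $o(1)$ refers to $D\to\infty$, uniformly in $n\ge N^C$. We may assume that $D$ is large because $D\ge H_0$.

**Step 1: Input distribution.** Let $\phi$ be the prior density of $\theta$ at $1/2$. Put $\beta_*=(1-g)/8$ and $c_*=\beta_*^2/(\pi\phi^2)$. For $t\in[t_0,2t_0]$ and a node $s=(x_1,\dots,x_d)$, define
$$n_d=2^{D-d}t,\qquad \delta_d(t)=\sqrt{\frac{\ln(c_*n_d)}{8n_d}},\qquad u_s(t)=\sum_{r=1}^dx_r\delta_r(t).$$
We have $\delta_D=\Theta(\eta)$ and $1.3\le\delta_{d+1}/\delta_d\le\sqrt2$. Therefore,
$$\sum_{d=1}^D\delta_d=O(\eta),\qquad \delta_d\ge3\eta/N,\qquad 1/t=o(\delta_d).\tag{7}$$

For a leaf $\boldsymbol x$, put $a_{\boldsymbol x}(t)=\lfloor t(1/2+u_{\boldsymbol x}(t))\rfloor$. The derivative of $t\delta_d(t)$ lies in $[0,\delta_d]$, so the expression inside the floor has derivative $1/2+O(\eta)$. Hence,
$$\bar y_{\boldsymbol x}(t):=a_{\boldsymbol x}(t)-a_{\boldsymbol x}(t-1)\in\{0,1\}.$$

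The first half of the input is fixed. It gives each leaf $\boldsymbol x$ exactly $t_0$ values in $\{0,1\}$, with sum $a_{\boldsymbol x}(t_0)$. The second half consists of *epochs* $t=t_0+1,\dots,2t_0$. In each epoch, every leaf receives one point.

An epoch is divided into *rounds*. A round consists of *visits* $i=0,\dots,2^{D_0}-1$ to the nodes $v_i$ of a depth $D_0$ specified below. The $r$th sign of $v_i$ is $+1$ exactly when the $r$th least significant bit of $i$ is one. Thus, the lowest common ancestor of $v_i$ and $v_j$, for $i\ne j$, has depth
$$d(i,j)=\max\{r:2^r\text{ divides }i-j\}.\tag{8}$$
Each visit to a node $v$ carries a random *message*, as follows.

- **Bernoulli model.** Put $h=\lfloor H/2\rfloor$ and $D_0=D-h$. An epoch has $2^h$ rounds. The message is a leaf $\boldsymbol x$, drawn uniformly from the leaves below $v$ not yet used in this epoch. The visit presents $(\boldsymbol x,\bar y_{\boldsymbol x}(t))$.
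- **Normal model.** Put $D_0=D-1$ and $Z=2^{\lfloor(\log_2n)/2\rfloor}$. An epoch has one round. The message $z_{v,t}$ is uniform on $\{0,1/Z,\dots,(Z-1)/Z\}$. The visit presents one point at each child $v_\pm$, with value $\bar y_{v_\pm}(t)\pm(z_{v,t}-z_{v,t-1})$. Here, $z_{v,t_0}=0$.

**Step 2: Every depth keeps posterior weight.** At any moment of epoch $t$, each leaf $\boldsymbol x$ has $t-1$ or $t$ values, with sum $t(1/2+u_{\boldsymbol x})+O(1)$. When we sum over the leaves below a node $s$ of depth $d$, the signs below $s$ cancel. Therefore,
$$\nu_s=n_d(1+O(1/t)),\qquad Y_s/\nu_s=u_s+O(1/t),\qquad \mu_s=1/2+u_s+O(1/t).\tag{9}$$
This remains true for arbitrary real messages in $[0,1]$ in the normal model, and so does the rest of this step.

By (6), both $n\eta^4$ and $N\eta$ are $o(1)$. Hence, (2) and (9) give
$$m_s=(1+o(1))\,\phi\sqrt{\frac{\pi}{2n_d}}\exp(2n_du_s^2)$$
in both models. For the Bernoulli model, we used Stirling's formula and the expansion $\ln2-2u^2+O(u^4)$ of the binary entropy at $1/2+u$.

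The children of a node $s$ of depth $d-1$ have offsets $u_s\pm\delta_d$. Thus,
$$\beta_s=(1+o(1))\,\phi\sqrt{\pi/n_d}\,\exp(4n_d\delta_d^2)=(1+o(1))\beta_*.$$
In particular, $(1-g)/16\le\beta_s\le(1-g)/4$. Induction from the leaves in (4) gives $1-g\le\rho_s\le1$. Then, every inner node satisfies
$$g(1-g)^3/16\le\gamma_s\le1/4.\tag{10}$$
Consequently, every node belongs to $T$ with posterior probability at least $\varepsilon$.

Next, expanding (5) gives
$$P_d-\mu_{s_{d-1}}=\sum_{r=d}^D\Bigl(\prod_{r'=d}^{r-1}\gamma_{s_{r'}}\Bigr)(\mu_{s_r}-\mu_{s_{r-1}}).$$
By (7) and (9), $\mu_{s_r}-\mu_{s_{r-1}}=(1+o(1))x_r\delta_r$. By (10), the terms with $r>d$ have total absolute value at most $(1+o(1))\delta_d\sum_{r\ge1}(\sqrt2/4)^r<0.6\,\delta_d$. Therefore,
$$x_d\bigl(P_d(\boldsymbol x)-\mu_{s_{d-1}}\bigr)\ge\delta_d/3\ge\eta/N\qquad(1\le d\le D).\tag{11}$$

Finally, by (2) and (9), one new point multiplies each $m_s$ on its path by $1+O(\eta)$. The likelihood of a tree contains exactly one of these factors. Hence, within an epoch, the posterior probability of any set of trees changes only by a factor $1+O(N\eta)$.

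**Step 3: A message is recorded in $q_v$.** Fix the data preceding a visit to $v$. In the Bernoulli model, also fix the value $y$ presented in the visit. Then $\nu_v$ and $Y_v$ after the visit do not depend on the message. Let $\xi$ and $\xi'$ be the values of $\ln q_v$ after the visit for two different messages. We show that
$$\frac{\varepsilon\eta}{N\sqrt n}\le|\xi-\xi'|\le O(\eta).\tag{12}$$

In the Bernoulli model, the message $\boldsymbol x$ multiplies $q_v$ by $2P_{D_0}(\boldsymbol x)$ if $y=1$, and by $2(1-P_{D_0}(\boldsymbol x))$ if $y=0$. These factors are $1+O(\eta)$, which gives the upper bound. Suppose two messages $\boldsymbol x$ and $\boldsymbol x'$ first differ in the $d$th element. By (5), (10), and (11),
$$|P_{D_0}(\boldsymbol x)-P_{D_0}(\boldsymbol x')|=\Bigl(\prod_{r=D_0}^{d-1}\gamma_{s_r}\Bigr)|P_d(\boldsymbol x)-P_d(\boldsymbol x')|\ge\frac{2\varepsilon\eta}N.$$
The lower bound follows because the logarithm has derivative at least one on $(0,1]$.

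In the normal model, the message $z$ gives $Y_{v_\pm}=a_{v_\pm}(t)-t/2\pm z$. Since $m_v$ does not depend on $z$, (2) and (4) yield
$$\frac{\mathrm d\ln q_v}{\mathrm dz}=\gamma_v\frac{4(Y_{v_+}-Y_{v_-})}{t+\kappa}=(8+o(1))\gamma_v\delta_D.$$
This lies between $\varepsilon\eta/N$ and $O(\eta)$. Two messages differ by at least $n^{-1/2}$ and at most one, so (12) holds.

**Step 4: Later predictions reveal half of the messages.** Let $L=2^\ell$, where $\log_2b+1\le\ell\le D_0-1$. Divide each round into consecutive *blocks* of $2L$ visits. Consider one block, with first half $A$ and second half $A'$. Each half is a union of batches.

The *context* of the block consists of all data before $A$, all data in $A'$, and, in the Bernoulli model, the values $y$ in $A$. The visits in a round go to distinct nodes. Therefore, given the context, the messages of the visits $i\in A$ are independent and uniform on certain sets $\mathcal X_i$.

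*Claim. For every context, there is a set $A_0\subset A$ of size $L/2$ with the following property. If two distinct message vectors agree outside $A_0$, then some prediction required in $A'$ differs between them by more than $2n^{-2}$.*

Fix the context, and let $\xi_i$ be $\ln q_{v_i}$ after visit $i\in A$. By (12), the possible vectors $\boldsymbol\xi$ lie in a box with sides of length $O(\eta)$.

For $j\in A'$, let $\boldsymbol x$ be the explanatory variable of the first point of visit $j$. Consider the posterior just before the batch containing that point. Cut every tree at depth $D_0$, and sum over the parts below the cut. The unnormalized posterior weight of a cut tree $T$ is the product of

- $g$ for each inner node,
- $(1-g)m_s$ for each leaf $s$ of depth less than $D_0$, and
- $q_v$ for each node $v$ of depth $D_0$.

Let $f(T)=\mu_s$ if the path of $\boldsymbol x$ in $T$ ends at a leaf $s$ of depth less than $D_0$. Otherwise, let $f(T)=P_{D_0}(\boldsymbol x)$. Then,
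$$P_d=\mathrm E[f(T)\mid s_d\in T]\qquad(0\le d\le D_0).\tag{13}$$

The function $f$ is determined by the context. The messages affect the weights only through the factors $e^{\xi_i}$ with $v_i\in T$. Thus, the prediction $P_0$ is a smooth function $F_j(\boldsymbol\xi)$, defined on the whole box by (13). Its derivative with respect to $\xi_i$ is the covariance of $f(T)$ and the indicator of $v_i\in T$.

Put $d=d(i,j)$. The event $v_i\in T$ means that $s_d$ is split and that the subtree of the sibling of $s_{d+1}$ contains $v_i$. Given that $s_d$ is split, the subtrees of its two children are independent. Therefore,
$$\frac{\partial F_j}{\partial\xi_i}=\Pr(v_i\in T)\,\bigl(P_{d(i,j)+1}-P_0\bigr).\tag{14}$$

We now approximate (14) by a constant matrix. Let $p_i\ge\varepsilon$ be the posterior probability of $v_i\in T$ at the beginning of the epoch. Choose one possible message vector, and let $P_d^{(j)}$ be the value of (13) for it.

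As $\boldsymbol\xi$ ranges over the box, each weight changes by a factor $1+O(N\eta)$. Together with the end of Step 2, this gives $\Pr(v_i\in T)=p_i(1+O(N\eta))$. Since $f=1/2+O(\eta)$, it also gives $P_d=P_d^{(j)}+O(N\eta^2)$. Hence, throughout the box,
$$\frac{\partial F_j}{\partial\xi_i}=J_{ji}+O(N\eta^2),\qquad J_{ji}:=p_i\bigl(P^{(j)}_{d(i,j)+1}-P^{(j)}_0\bigr).\tag{15}$$

Keep only the rows $j$ in the first half of $A'$, so that $J$ is an $(L/2)\times L$ matrix. Let $i$ be in the first half of $A$, and put $i'=i+L/2$. By (8), $d(i,j)=d(i',j)$ unless $j=i+L$. In that case, $d(i,j)=\ell$ and $d(i',j)=\ell-1$. Therefore,
$$\frac{J_{ji}}{p_i}-\frac{J_{ji'}}{p_{i'}}=\begin{cases}P^{(j)}_{\ell+1}-P^{(j)}_\ell,&j=i+L,\\0,&\text{otherwise}.\end{cases}$$
By (5), (10), and (11),
$$\bigl|P^{(j)}_{\ell+1}-P^{(j)}_\ell\bigr|=(1-\gamma_{s_\ell})\bigl|P^{(j)}_{\ell+1}-\mu_{s_\ell}\bigr|\ge\frac{3\eta}{4N}.$$
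Thus, $J$ has a right inverse $B$ with two nonzero entries in each column, both of size $O(N/(\varepsilon\eta))$.

We select columns by the standard maximum-volume argument (see, e.g., [11]). Let $A_0$ index $L/2$ columns of $J$ whose submatrix $J_0$ has the largest absolute determinant. By Cramer's rule, all entries of $J_0^{-1}J$ lie in $[-1,1]$. Since $J_0^{-1}=(J_0^{-1}J)B$, the maximum absolute row sum of $J_0^{-1}$ is $O(N^2/(\varepsilon\eta))$.

Suppose $\boldsymbol\xi$ and $\boldsymbol\xi'$ come from distinct message vectors that agree outside $A_0$. Integrating (15) along the segment between them, and then using (6) and (12), we obtain
$$\max_j|F_j(\boldsymbol\xi)-F_j(\boldsymbol\xi')|\ge\Bigl(\Omega\bigl(\varepsilon\eta/N^2\bigr)-O(N^2\eta^2)\Bigr)\|\boldsymbol\xi-\boldsymbol\xi'\|_\infty=\Omega\!\left(\frac{\varepsilon^2}{N^3\eta}\cdot\frac{\eta^3}{\sqrt n}\right).$$
The first factor in the last expression tends to infinity by (6). The second is at least $n^{-2}$ because $\eta\ge n^{-1/2}$. This proves the claim.

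**Step 5: Counting probes.** For a block, let $\tau$ be the number of cells probed in both $A$ and $A'$. List their addresses and their contents at the end of $A$. This list has a prefix-free encoding of length $(2w+1)\tau+1$.

Fix the context and the messages outside $A_0$. The remaining messages are uniform, with entropy $\Lambda=\sum_{i\in A_0}\log_2|\mathcal X_i|$. Given the list and the algorithm's random bits, a decoder runs the algorithm up to the beginning of $A$, overwrites the listed cells, and runs it on $A'$. This reproduces all outputs in $A'$. By the claim, the decoder recovers the messages with probability at least $2/3$. Applying Fano's inequality and averaging over the fixed information, we have
$$(2w+1)\,\mathrm E[\tau]+1\ge\tfrac23\,\mathrm E[\Lambda]-1.\tag{16}$$

In the normal model, $\Lambda=(L/2)\log_2Z$. Hence, $\mathrm E[\tau]=\Omega(L\log n/w)$.

In the Bernoulli model, we use only the first half of the rounds in each epoch. In such a round, each visit chooses among $W\ge2^{h-1}$ leaves. The quantity $\log_2(W/|\mathcal X_i|)$ is nonnegative. Its expectation is the conditional entropy of the binary value $y$ in visit $i$, so it is at most one. Although $A_0$ depends on the context, summing this loss over all of $A$ gives
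$$\mathrm E[\Lambda]\ge(L/2)\log_2W-L\ge(L/2)(h-3).$$
Hence, (16) gives $\mathrm E[\tau]=\Omega(LH/w)$ when $H_0$ is large.

Charge each cell counted by $\tau$ to its first probe in $A'$. The preceding probe of that cell lies in $A$. At most one block, over all $\ell$, has these two probes in its two different halves. Therefore, no probe is charged twice.

In both models, the rounds used contain $n/4$ visits, which form $n/(8L)$ blocks for each $\ell$. There are at least $H/2-1$ values of $\ell$. Summing $\mathrm E[\tau]$ over all these blocks gives the stated bounds on average over our input distribution. They therefore hold for some input. $\Box$

Combining Theorem 1 with the method of [1], we obtain the optimal cost.

**Corollary 1.** *Assume the conditions of Theorem 1 and $\log_2n\le w=O(\log n)$. In the normal model, the optimal number of probes per data point is*
$$\Theta(D-\log_2b).$$
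*The same holds in the Bernoulli model if $n=N^{O(1)}$ and $b\le N^{1-c}$ for a fixed $c>0$.*

*Proof:* The lower bounds follow from Theorem 1. For the upper bound, store $\nu_s$ and $Y_s$ exactly, and store $\ln q_s$ rounded to a multiple of $n^{-5}$. This takes $O(1)$ cells per node. Recalculate (3) at the $O(bH)$ nodes reached by each batch.

The error in $\ln q_s$ is at most $n^{-5}$ plus the sum of the errors at its children. Hence, it is at most $2Nn^{-5}$ at all times. Each $\gamma_s$, clipped to $[0,1]$, then has error $O(Nn^{-5})$. By (5), the prediction has error $O(DNn^{-5})\le n^{-2}$. $\Box$

Thus, in these ranges, the saving from shared paths is the only one available, up to a constant factor. For example, batches of size $\sqrt N$ cost the same order per point as sequential updating. Note that these are worst-case bounds for inverse-polynomial accuracy. They do not address constant accuracy, and they leave a gap for the Bernoulli model outside the stated range.

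### 4.2 Number of exponentials

Theorem 1 concerns trees of depth $O(\log n)$. We next treat arbitrary depth, as in [1, Corollary 2], for exact calculation in the normal model. Now $M$, the feature assignment, and the hyperparameters $g_s$ are arbitrary. Fix any $\boldsymbol x^n=(\boldsymbol x_1,\dots,\boldsymbol x_n)$ and any division into consecutive batches.

An *exact program* is a finite computation tree with real inputs $y_1,\dots,y_n$. Real constants, the four arithmetic operations, and branching on signs are free. Each evaluation of $\exp u$, $\ln u$, or $u^c$ costs one, where $c$ is a real constant and $u>0$ in the last two cases. The program may depend on $\boldsymbol x^n$ and on the batches, and it may read all inputs in advance.

We call a pair $(j,s)$ *active* if batch $j$ sends a point through $s$ and, after batch $j$, at least two children of $s$ contain data. Let $R$ be the number of active pairs.

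**Theorem 2.** *There is an exact program of cost $R$ that outputs all $\gamma_s$ after every batch. Conversely, any exact program that outputs just $\gamma_{s_\lambda}$ after every batch has cost at least $R$ for Lebesgue-almost every $y^n$.*

Counting operations by transcendence degree is classical [12], and programs with exponentials and logarithms were studied in [13]. The algebraic independence used below is a special case of Ax's theorem [14], but we include a direct proof.

*Proof:* Write $\tilde y_i=y_i-1/2$. By (2), the Bayes factor of $s$ after batch $j$ is a positive constant times $\exp U_{j,s}$, where
$$U_{j,s}=\sum_{s'\in\mathrm{Ch}(s)}\frac{2Y_{s'}^2}{\nu_{s'}+\kappa}-\frac{2Y_s^2}{\nu_s+\kappa}$$
is a quadratic form in the $\tilde y_i$. If at most one child of $s$ contains data, then $\beta_s=1$. If batch $j$ misses $s$, then $\beta_s$ is unchanged. Thus, one exponential per active pair suffices to evaluate (4). This proves the upper bound.

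For the lower bound, we first show that the forms $U_{j,s}$ of the active pairs are linearly independent. Consider a nontrivial linear combination of them. Among the pairs with nonzero coefficient, choose $(j,s)$ with $j$ largest and, subject to this, with $s$ of smallest depth. Choose a point $i$ of batch $j$ passing through $s$. Choose a point $i'$, observed by the end of batch $j$, passing through a different child of $s$.

The monomial $\tilde y_i\tilde y_{i'}$ has coefficient $-4/(\nu_s+\kappa)$ in $U_{j,s}$. It can occur in $U_{j',s'}$ only if $j'\ge j$ and $s'$ is $s$ or an ancestor of $s$. By our choice, it does not cancel. This proves the linear independence.

Next, we record a fact about sums of exponentials. Let $\mathbb K=\mathbb R(y_1,\dots,y_n)$. Consider a nonempty finite sum $\sum_kc_ke^{V_k}$ with nonzero $c_k\in\mathbb K$ and distinct quadratic forms $V_k$, where the zero form is allowed.

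$(*)$ *Each $e^{V_k}$ can be obtained from this sum by taking partial derivatives and $\mathbb K$-linear combinations. In particular, the sum is not identically zero.*

To see this, let $\psi$ and $\psi'$ be two terms of the sum. Their ratio is nonconstant, because the exponential of a nonzero quadratic form is not rational. Hence, some partial derivative $\partial$ satisfies $(\partial\psi)/\psi\ne(\partial\psi')/\psi'$. Both sides belong to $\mathbb K$. The operator $\partial-(\partial\psi)/\psi$ multiplies each term by an element of $\mathbb K$. It removes $\psi$ and does not remove $\psi'$. Repeating this isolates any chosen term, which proves $(*)$.

By the linear independence above, distinct monomials in the $R$ functions $e^{U_{j,s}}$ are exponentials of distinct forms. Therefore, $(*)$ shows that these $R$ functions are algebraically independent over $\mathbb K$.

Now consider a path of the program that has cost $r$ and is followed on a set of positive measure. Ignoring the tests, its operations are defined and analytic on an open set. Some connected component $G$ of this open set contains a positive-measure set of inputs that follow the path. The required outputs are also analytic, so the path calculates them throughout $G$.

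Let $\mathbb F$ be the field of functions on $G$ generated over $\mathbb K$ by the results of the $r$ charged operations. Its transcendence degree over $\mathbb K$ is at most $r$. It is closed under partial derivatives, by induction on the operations and the identities
$$\partial e^u=e^u\,\partial u,\qquad \partial\ln u=\frac{\partial u}{u},\qquad \partial u^c=c\,u^c\,\frac{\partial u}{u}.$$

For each batch $j$, the field $\mathbb F$ contains the output $\gamma_{s_\lambda}$. Hence, it contains
$$\frac{1-g_{s_\lambda}}{1-\gamma_{s_\lambda}}=\rho_{s_\lambda}=\sum_Tp(T)\prod_{s\in\mathcal I(T)}\beta_s=\sum_Tc_T\exp\Bigl(\sum_{s\in\mathcal I(T)}U_{j,s}\Bigr),$$
where the $c_T$ are positive constants. No term disappears when equal exponents are collected. By $(*)$, $\mathbb F$ contains the exponential associated with every $T$.

For an active pair $(j,s)$, take a tree in which $s$ is a leaf, and the tree obtained from it by splitting $s$ once. The ratio of their exponentials is $e^{U_{j,s}}$. Thus, $\mathbb F$ contains $R$ functions that are algebraically independent over $\mathbb K$, and $r\ge R$. Since the program has finitely many paths, the theorem follows. $\Box$

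Therefore, the only exponentials that can be saved in the method of [1] are those at nodes where the data do not branch. Since the lower bound holds almost everywhere, it also holds with probability one for data generated from the model. It gives the following separation.

**Corollary 2.** *For $M=2$ and $D=n-1$, there is a sequence $\boldsymbol x^n$ such that, for every batch size $b$ dividing $n$, the minimum cost of an exact program is*
$$\frac{n(n+b-2)}{2b}.$$
*In particular, it is $n(n-1)/2$ for sequential updating and $n-1$ for a single batch.*

*Proof:* Use the feature assignment of Sect. 4.1. Let the first $i-1$ elements of $\boldsymbol x_i$ be $+1$ and the others be $-1$. After $i$ points, the data branch exactly at the nodes $(+1,\dots,+1)$ of depths $0,\dots,i-2$. The point $\boldsymbol x_i$ passes through all of them. Hence, $R=\sum_{j=1}^{n/b}(jb-1)$, and Theorem 2 applies. $\Box$

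## 5. Examples

Table 1 lists the minimum costs given by Theorem 2. The shallow example has $M=2$ and $D=5$, as in the experiments of [1], and visits the leaves cyclically in bit-reversal order. There, every arrival at an inner node except the first is active under sequential updating, so $R=5n-31$. The deep example is that of Corollary 2.

**Table 1.** Minimum number of exponentials in the normal model.

| Sample size $n$ | 50 | 100 | 200 |
|---|---|---|---|
| Shallow, sequential | 219 | 469 | 969 |
| Shallow, single batch | 31 | 31 | 31 |
| Deep, sequential | 1225 | 4950 | 19900 |
| Deep, single batch | 49 | 99 | 199 |
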